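\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Heterogeneity of time delays limits the population reduction of coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large networks of delay-coupled oscillators can be simplified by grouping their regions into populations and averaging the delay distributions over each pair of populations. We determine the worst-case accuracy with which this reduction gives the growth rate of perturbations of incoherence, for Kuramoto oscillators with Lorentzian frequencies and coupling strength $K$. For the best choice of $M$ populations the error is of order $K(\log M)^{-1/4}$, so an accuracy $\varepsilon K$ takes $\exp\Theta(\varepsilon^{-4})$ populations. The upper bound is independent of the delays and of the number of regions. The lower bound is attained at weak coupling by networks with symmetric links and three delay values. In these networks incoherence is stable, yet every reduction that at least halves the number of regions predicts an instability. With two delay values, $\exp\Omega(1/\varepsilon)$ populations can still be necessary.
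\end{abstract}

\maketitle

\section{Introduction}

When a signal needs a sizeable fraction of a cycle to travel between two oscillators, its travel time decides whether the link draws them together or pushes them apart. The onset of synchronization is well understood if all links share one delay \cite{YS} or draw their delays from one distribution \cite{LOA}. In the brain, however, the distribution depends on the regions that a link joins.

Petkoski \emph{et al.} \cite{P} proposed to decompose such a network into a few populations defined by the delays. The Ott--Antonsen ansatz \cite{OA} then leaves one delay equation per population. They solved several architectures of this kind and found that the critical coupling depends strongly on where the delays are placed. They also suggested that the reduction would greatly simplify models built on fine brain parcellations. This raises the question of how many populations are needed for an arbitrary arrangement of delays.

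Grouping of nodes is exact for equitable partitions \cite{Schaub}, and there are spectral prescriptions for approximate groupings \cite{GR,DART}. The closest general bounds come from graph theory. Approximating a graph to accuracy $\varepsilon$ in cut norm takes $\exp\Theta(\varepsilon^{-2})$ classes, by the upper bound of Frieze and Kannan \cite{FK} and the lower bound of Conlon and Fox \cite{CF}. That lower bound does not apply to a single number such as a growth rate, and without delays polynomially many classes suffice (Sec.~\ref{sec:model}). Delays make the linearized coupling non-normal, even for symmetric links. Spectra of non-normal kernels still converge under cut-norm approximation \cite{GKLPS}, but the general perturbation bounds are only logarithmic \cite{Bandtlow}. Combined with Ref.~\cite{FK}, they give a doubly exponential number of classes for a fixed kernel.

Here we show that the worst-case number of populations needed for the growth rate is $\exp\Theta(\varepsilon^{-4})$. The reduction of Ref.~\cite{P} therefore extends to every arrangement of delays, at a cost that does not depend on the size of the network. No rule for choosing the populations can improve the exponent.

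\section{Model}
\label{sec:model}

Let $X$ be a set of $N$ equally large regions, each with infinitely many Kuramoto oscillators. The natural frequencies are Lorentzian with centre $\mu$ and width $\gamma>0$, and all links have strength $K>0$. A link between regions $x$ and $y$ draws its delay from a probability distribution $h_{xy}=h_{yx}$ of bounded support in $[0,\infty)$. We call $(X,h)$ a network and write $\E$ for the average over $X$. As in Ref.~\cite{P}, the order parameters obey
\begin{equation}
\dot z_x=(i\mu-\gamma)z_x+\frac K2\left(\xi_x-z_x^2\bar\xi_x\right),\qquad
\xi_x(t)=\E_y\int z_y(t-\tau)\,h_{xy}(d\tau).
\end{equation}

A kernel $A(x,y)$ acts by $(Af)(x)=\E_yA(x,y)f(y)$ on the space with inner product $\langle f,g\rangle=\E f\bar g$. Its operator norm is $\|A\|$, and its Hilbert--Schmidt norm is $\|A\|_2=(\E_{x,y}|A(x,y)|^2)^{1/2}$. The characteristic equation of the incoherent state $z=0$ is
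\begin{equation}
\det(\nu-A_\lambda)=0,\qquad \nu=\frac2K(\lambda+\gamma-i\mu),\qquad A_\lambda(x,y)=\int e^{-\lambda\tau}h_{xy}(d\tau).
\label{char}
\end{equation}
For $\re\lambda\ge0$ we have $|A_\lambda(x,y)|\le1$. The roots in this half-plane thus satisfy $|\nu|\le1$ and are finite in number. The \emph{growth rate} $\Lambda\in[0,K/2]$ is their largest real part, or zero if there are none. The critical coupling is $K_c=\inf\{K:\Lambda>0\}$.

Let $P$ be a partition of $X$ into $|P|$ classes, the populations. The \emph{reduced network} replaces $h_{xy}$ by its average over the classes of $x$ and $y$, which preserves the overall distribution of delays. Its kernel is $\Pi A_\lambda\Pi$, where $\Pi$ is the orthogonal projection that averages a function over each class. Apart from the stable root $i\mu-\gamma$, its roots are those of $|P|$ coupled delay equations. The random architecture and models A and B of Ref.~\cite{P} are block networks of this form. We write $\Lambda_P$ and $K_c^P$ for the growth rate and critical coupling after the reduction.

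For comparison, consider a network without delays but with symmetric link weights $A(x,y)\in[0,1]$. Averaging cannot raise the largest eigenvalue of $A$. If this eigenvalue exceeds $\varepsilon$, its real unit eigenvector satisfies $|f(x)|\le1/\varepsilon$. Rounding $f$ then gives $O(\varepsilon^{-2})$ classes with $\|f-\Pi f\|\le\varepsilon$, and by the Rayleigh principle the eigenvalue drops by at most $2\varepsilon$.

\section{Low-dimensional dynamics}

Below, $c$ and $C$ denote positive absolute constants. The value of $C$ may change from line to line.

\begin{theorem}
Let $M\ge2$ and $\mu>0$.
\begin{enumerate}
\item[(a)] For every network and all $K,\gamma>0$ there is a partition with $|P|\le M$ and
\[
|\Lambda_P-\Lambda|\le CK(\log M)^{-1/4}.
\]
The same error bound holds for all its refinements.
\item[(b)] There are a network with three delay values and $N\ge2M$ regions, and values $K,\gamma>0$, such that incoherence is linearly stable, while every partition with $|P|\le N/2$ has
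\[
\Lambda_P\ge cK(\log M)^{-1/4}.
\]
As $\gamma\to0$ in this network, $K_c/\gamma\to\infty$, while $\lim K_c^P/\gamma\le C(\log M)^{1/4}$ for all these partitions.
\item[(c)] There are a network with two delay values in equal proportions, and values $K,\gamma>0$, such that every partition with $|P|\le M$ has $\Lambda_P-\Lambda\ge cK/\log M$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Secs.~\ref{sec:sum} and \ref{sec:upper}, part (b) in Secs.~\ref{sec:lower} and \ref{sec:Kc}, and part (c) in Sec.~\ref{sec:two}.

\subsection{A sum rule for the linear response}
\label{sec:sum}

Regard $T=A_\lambda/\nu$ as a function of $\nu$, and put $s=2(\gamma+\Lambda)/K$. For $\re\nu>s$ we have $|T(x,y)|\le1/|\nu|$, and $I-T$ is invertible. In this half-plane define
\[
R=(I-T)^{-1},\qquad G=TR=R-I,\qquad \Phi(\nu)=\log\det(I+G^*G)+|\nu|^{-2}.
\]
The determinant is the sum of the squared moduli of all minors of $G$ in an orthonormal basis, including the empty minor. Hence $\Phi$ is nonnegative and subharmonic, and $\|G\|\le e^{\Phi/2}$. The next lemma combines a determinant estimate of Carleman's type \cite{Simon} with the contour argument behind Bode's sensitivity integral \cite{Bode}.

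\begin{lemma}\label{lem:sum}
For every $a>s$, $\int_{-\infty}^{\infty}\Phi(a+iy)\,dy\le3\pi/a$.
\end{lemma}

\begin{proof}
Let $\Delta=\det(I-T)e^{\tr T}$. We have $I+G^*G=R^*[(I-T)^*(I-T)+T^*T]R$. Applying $\det B\le e^{\tr(B-I)}$ to the positive matrix in brackets gives
\[
\det(I+G^*G)\le e^{2\|T\|_2^2}/|\Delta|^2,\qquad\text{so}\qquad \Phi\le3|\nu|^{-2}-2\log|\Delta|.
\]
The function $\Delta$ has no zeros in $\re\nu>s$. It therefore has a holomorphic logarithm there, which for $|\nu|\ge2$ equals $-\sum_{j\ge2}\tr T^j/j=O(|\nu|^{-2})$. Closing the contour to the right shows that $\log\Delta$ has integral zero on the line $\re\nu=a$. The integral of $|\nu|^{-2}$ is $\pi/a$.
\end{proof}

Let $0<\varepsilon<1$. By subharmonicity, $\Phi(\nu)$ is at most the average of $\Phi$ over the disc of radius $\varepsilon$ about $\nu$. Lemma~\ref{lem:sum} thus gives
\begin{equation}
\Phi(\nu)\le6\varepsilon^{-2}\qquad\text{for }\re\nu\ge s+2\varepsilon.
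\label{point}
\end{equation}
It also bounds a whole sum of such values. Put $o_j=s+6\varepsilon+ij\varepsilon$ for integers $|j|\le3/\varepsilon$, and $k_j=1+\max_{|\nu-o_j|\le4\varepsilon}\Phi(\nu)$. The discs $|\nu-o_j|\le5\varepsilon$ lie in the strip $s+\varepsilon\le\re\nu\le s+11\varepsilon$ and cover each point at most 11 times. Therefore
\begin{equation}
\sum_jk_j\le C\varepsilon^{-2}.
\label{budget}
\end{equation}

\subsection{Choosing the populations}
\label{sec:upper}

We first resolve the response at one value of $\nu$. The second half of the proof is an energy-decrement argument in the manner of Ref.~\cite{FK}.

\begin{lemma}\label{lem:round}
For each $\nu$ with $\re\nu>s$ there is a partition with $\log|P|\le C\Phi(\nu)$ such that $\|(I-\Pi)G(\nu)\|\le1/12$, for it and for all its refinements.
\end{lemma}

\begin{proof}
To round a complex number will mean to round its real and imaginary parts towards zero. Summing a Gaussian over the lattice gives
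\begin{equation}
\#\Big\{m\in\mathbb Z[i]^k:\sum_j|m_j|^2/r_j^2\le B\Big\}\le e^B\prod_{j=1}^k(1+\sqrt\pi\,r_j)^2.
\label{count}
\end{equation}

Write $(Gf)(x)=\langle f,Y(x)\rangle$, where $Y(x)=R^*\overline{T(x,\cdot)}$. Let $r_j$ be the singular values of $R$ in decreasing order. In the corresponding orthonormal basis, the coordinates of $Y(x)$ satisfy $\sum_j|Y_j(x)|^2/r_j^2\le|\nu|^{-2}$. The $j$th singular value of $G$ is at least $r_j-1$, and $1+(r-1)^2\ge r$ for $r\ge2$. Hence
\[
\sum_{r_j>2}\log r_j\le\log\det(I+G^*G).
\]
Round the coordinates with $r_j>2$. By Eq.~\eqref{count}, the resulting integer vector takes at most $e^{C\Phi}$ values. Subtracting it from $Y(x)$ leaves a remainder $Y^0(x)$ with
\[
\|Y^0(x)\|^2\le2\,\#\{j:r_j>2\}+4|\nu|^{-2}\le4\Phi.
\]

Set $\theta=1/24$. As long as some unit vector $a$ satisfies $\E_x|\langle Y^t(x),a\rangle|^2>4\theta^2$, let $m_t(x)$ be the rounding of $\langle Y^t(x),a\rangle/\theta$ and put $Y^{t+1}(x)=Y^t(x)-\theta m_t(x)a$. This lowers $\|Y^t(x)\|^2$ by at least $\theta^2|m_t(x)|^2$ for every $x$. It lowers the average over $x$ by at least $2\theta^2$, because the remaining component along $a$ has squared modulus at most $2\theta^2$. So there are at most $2\Phi/\theta^2$ steps, and $\sum_t|m_t(x)|^2\le4\Phi/\theta^2$. By Eq.~\eqref{count}, the sequence $(m_t(x))_t$ takes at most $e^{C\Phi}$ values.

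Group the regions for which all these integers agree. Everything subtracted from $Y$ is constant on classes, so it is annihilated by $I-\Pi$, also after refinement. The last remainder defines an operator of norm at most $2\theta$.
\end{proof}

We now construct a partition with $\log|P|\le C\varepsilon^{-4}$ such that it and all its refinements satisfy $|s_P-s|\le6\varepsilon$, where $s_P=2(\gamma+\Lambda_P)/K$.

\emph{No faster instability is created.} The function $\zeta\mapsto G(o_j+2\varepsilon\zeta)$ has norm at most $e^{k_j}$ on $|\zeta|\le2$, so its $l$th Taylor coefficient has norm at most $e^{k_j}2^{-l}$. Interpolate it at the $m$th roots of unity $\omega$, with $m=\lceil2k_j\rceil+4$. The error on $|\zeta|\le1$ is at most $4e^{k_j}2^{-m}\le1/4$. The Lagrange polynomials are $(1-\zeta^m)/[m(1-\zeta\bar\omega)]$, and their moduli sum to at most 3 on $|\zeta|\le1/2$.

Apply Lemma~\ref{lem:round} at every interpolation point of every disc, and take the common refinement. By Eq.~\eqref{budget},
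\[
\log|P|\le C\sum_jk_j^2\le C\varepsilon^{-4}.
\]
We obtain $\|(I-\Pi)G\|\le3/12+1/4=1/2$ on the discs $|\nu-o_j|\le\varepsilon$. The same bound holds for $|\nu|\ge3$, where $\|T\|\le1/3$. These sets cover the line $\re\nu=s+6\varepsilon$, and the maximum principle extends the bound to the half-plane on its right. There
\[
I-\Pi T=[I+(I-\Pi)G](I-T)
\]
is invertible. Since $\det(I-\Pi T\Pi)=\det(I-\Pi T)$, we get $s_P\le s+6\varepsilon$, also for every refinement.

\emph{The instability is not lost.} We show that a further refinement ensures $s_P\ge s-2\varepsilon$. This is automatic if $\Lambda=0$ or $s\le2\varepsilon$. Otherwise there are $\nu_*$ with $\re\nu_*=s$ and a unit vector $f=T(\nu_*)f$, which satisfies $|f(x)|\le1/\varepsilon$. Refine $P$ according to the position of $f(x)$ in a square grid, so that
\[
\|f-\Pi f\|\le\eta:=e^{-4/\varepsilon^2}/8.
\]
This adds at most $C\varepsilon^{-2}$ to $\log|P|$. For this partition and any refinement, $\|(I-\Pi T(\nu_*)\Pi)f\|\le2\eta/\varepsilon$. If $s_P\le s-2\varepsilon$, then Eq.~\eqref{point} for the reduced network gives $\|(I-\Pi T(\nu_*)\Pi)^{-1}\|\le2e^{3/\varepsilon^2}$. Together these imply $1\le e^{-1/\varepsilon^2}/(2\varepsilon)$, which is false.

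Thus $|\Lambda_P-\Lambda|\le3\varepsilon K$. Part (a) follows by taking $\varepsilon=(C/\log M)^{1/4}$ if this is less than 1, and from $|\Lambda_P-\Lambda|\le K/2$ otherwise. \qed

The proof uses only that $A_\lambda(x,y)$ is holomorphic and bounded by 1 for $\re\lambda\ge0$. It therefore also covers asymmetric delays and link strengths of modulus at most $K$.

\subsection{A coupling pattern that cannot be reduced}
\label{sec:lower}

We construct a bounded, symmetric, nilpotent kernel from Jordan chains written in complex symmetric form \cite{GP}. The exponential sensitivity of Jordan chains is classical \cite{TE}. It is not enough here, because the errors made by a well-chosen partition might cancel. We prevent this by ending the chains in a vector proportional to $1+iu_1$, with $u_1$ real. Every partition preserves the constant function, so the leading error has a definite sign.

Let $n$ be large and even, and put $w=n^{-1/2}$, $\sigma=n^{-4}$ and $L=2n+1$. The regions are the points
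\[
x=(\ell,x_2,\dots,x_{n/2}),\qquad \ell\in\{\pm1/L,\pm2/L,\dots,\pm1\},
\]
where each $x_j$ ranges over the arithmetic progression with $2^n$ terms, mean zero and variance one. Thus $N=2L\,2^{n(n/2-1)}$ and $|x_j|\le\sqrt3$. Distinct regions are at Euclidean distance at least $2^{-n}$.

The Rudin--Shapiro signs $\rho_j=\pm1$ satisfy $|\sum_{j=1}^k\rho_je^{ijt}|\le5\sqrt k$ for all $k$ and all real $t$ \cite{Rudin}. Choose signs $c_2,\dots,c_n$ with $c_jc_{j+1}=\rho_{j-1}$. Define real functions by
\[
v_1=1,\qquad u_1=\ell/\|\ell\|,\qquad v_j+i\tilde u_j=\sqrt2\,c_je^{2\pi ij|\ell|}\quad(2\le j\le n),
\]
\[
u_j=\sqrt{1-\sigma^2}\,\tilde u_j+\sigma x_j\quad(2\le j\le n/2),\qquad u_j=\tilde u_j\quad(n/2<j\le n).
\]
The $2n$ functions $v_j,u_j$ are orthonormal. Indeed, $u_1$ is odd in $\ell$, the frequencies $0,\pm2,\dots,\pm n$ are distinct modulo $L$, and the coordinates are independent. Let $V$ be their complex span and put $f_j=(v_j+iu_j)/\sqrt2$. Then $\E f_jf_k=0$ for all $j,k$, and
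\[
(e_1,\dots,e_{2n})=(f_1,\dots,f_n,\bar f_n,\dots,\bar f_1)
\]
is an orthonormal basis of $V$. The symmetric kernel
\[
S_k(x,y)=f_k(x)f_k(y)+\sum_{j<k}\left[f_j(x)\bar f_{j+1}(y)+\bar f_{j+1}(x)f_j(y)\right]
\]
acts as the shift $\bar f_1\to\dots\to\bar f_k\to f_k\to\dots\to f_1\to0$ and vanishes on the orthogonal complement of this chain. We take
\begin{equation}
A=S_1+bS_7+wS_n,
\label{A}
\end{equation}
with an absolute constant $0<b<1/2$ fixed below. In the basis $(e_k)$ the operator $A$ is strictly upper triangular, hence nilpotent. The $f_j$ are uniformly bounded, and $f_j=c_je^{2\pi ij|\ell|}+O(\sigma)$ for $j\ge2$. The Rudin--Shapiro bound therefore gives $|S_n(x,y)|\le C\sqrt n$, so $|A(x,y)|\le C_0$ for an absolute constant $C_0$.

\begin{lemma}\label{lem:rigid}
There are absolute constants $b,c_0>0$ such that, for all large even $n$ and every partition with $|P|\le N/2$, the operator $\Pi A\Pi$ has an eigenvalue with real part greater than $c_0w$.
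\end{lemma}

\begin{proof}
Let $D$ be the compression of $I-\Pi$ to $V$. It commutes with complex conjugation and satisfies $0\le D\le I$ and $D1=0$. The nonzero eigenvalues of $\Pi A\Pi$ are those of $B=A(I-D)$ on $V$. Suppose that they all have real part at most $c_0w$, where $c_0\le1$. We will show that $|P|>N/2$.

Write $|g|_P=\|g-\Pi g\|$, which equals $\|D^{1/2}g\|$ for $g\in V$, and put $d=|u_1|_P^2$. We have $|g|_P^2=\frac12\E|g(x)-g(x')|^2$, where $x'$ is uniform in the class of $x$. Since $v_j$ and $\tilde u_j$ are $Cj$-Lipschitz functions of $u_1$, it follows that
\begin{equation}
|v_j|_P,\ |\tilde u_j|_P\le Cj\sqrt d,\qquad |f_j|_P=|\bar f_j|_P\le Cj(\sqrt d+\sigma).
\label{lip}
\end{equation}

\emph{Step 1: the two short chains force $D$ to be polynomially small.} For $|z|\le1/(2w)$ put $\Gamma=(I-zA)^{-1}-I$ and $F=(I-zwS_n)^{-1}$. Since $\det(I-zA)=1$,
\[
\det(I-zB)=\det(I+D^{1/2}\Gamma D^{1/2}).
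\]
We have $S_1S_k=S_kS_1=0$ for all $k$. The compression of $F$ to the 14-dimensional chain of $S_7$ is upper triangular with unit diagonal. Hence $F(S_7F)^{13}=S_1$ and $(S_7F)^{14}=0$, and
\[
\Gamma=(F-I)+[z+(bz)^{13}]S_1+\sum_{j=1}^{12}(bz)^jF(S_7F)^j.
\]

Here $\|F\|\le2$ and $\|F-I\|\le2w|z|$. If $e$ is one of the 14 basis vectors in the chain of $S_7$, then $S_n^ke$ is zero, $f_l$ or $\bar f_l$, with $l\le7+k$. Summing the geometric series for $F$ and using Eq.~\eqref{lip} gives $\|D^{1/2}Fe\|\le C(\sqrt d+\sigma)$. The same holds for $F^*$. Therefore $\|D^{1/2}F(S_7F)^jD^{1/2}\|\le C(d+\sigma^2)$ for $1\le j\le12$. For these $j$ the weighted arithmetic--geometric mean inequality gives $|bz|^j\le b^{1/12}(|z|+|bz|^{13})$.

Next, $D^{1/2}f_1=iD^{1/2}u_1/\sqrt2$, so $D^{1/2}S_1D^{1/2}=-(d/2)Q$, where $Q$ is the orthogonal projection onto the real vector $D^{1/2}u_1$. Altogether,
\begin{equation}
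\begin{gathered}
D^{1/2}\Gamma D^{1/2}=-p(z)Q+Z(z),\qquad p(z)=\tfrac d2\,[z+(bz)^{13}],\\
\|Z(z)\|\le2w|z|+C_1b^{1/12}(d+\sigma^2)(|z|+|bz|^{13}),
\end{gathered}
\label{split}
\end{equation}
with $C_1$ independent of $b$. Put $r=2^{-14}$ and fix $b$ so that $8C_1b^{1/12}\le r/40$.

Suppose that $d\ge\sigma^2$ and that the positive solution of $p(z_0)=1$ satisfies $wz_0\le r/160$. For $z=z_0(1+\zeta)$ with $|\zeta|\le r$, the value $p(z)$ is a fixed convex combination of $1+\zeta$ and $(1+\zeta)^{13}$. Thus $p(|z|)\le2$, and $|p(z)-1-q\zeta|\le r/2$ for some constant $q\in[1,13]$. Equation~\eqref{split} then gives $\|Z\|\le r/20$. Now
\[
\det(I-zB)=\det(I+Z)\left\{1-p(z)\tr[Q(I+Z)^{-1}]\right\},
\]
and the trace differs from 1 by at most $r/10$. The expression in braces therefore differs from $-q\zeta$ by at most $r/2+r/5<r$. By Rouch\'e's theorem it has a zero with $|\zeta|<r$. This gives an eigenvalue $1/z$ of $B$ with real part at least $1/(2z_0)>w$, contrary to our assumption.

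Hence either $d<\sigma^2=w^{16}$, or $z_0>r/(160w)$ and $d\le2(bz_0)^{-13}$. In both cases $d+\sigma^2\le Cw^{13}$. Equation~\eqref{split} now gives $\|D^{1/2}\Gamma D^{1/2}\|<1$ for $|z|\le1/(Cw)$. Together with Eq.~\eqref{lip}, this yields
\begin{equation}
\max_j|\nu_j|\le Cw,\qquad \|D\|\le\tr D\le Cn^3w^{13}=Cn^{-7/2},
\label{rough}
\end{equation}
where $\nu_1,\dots,\nu_{2n}$ are the eigenvalues of $B$. The constants do not depend on $c_0$.

\emph{Step 2: the characteristic polynomial is exponentially small.} Since $\tr A=\tr A^2=0$ and $\|A\|\le3$, both $\sum\nu_j$ and $\sum\nu_j^2$ are $O(n^{-7/2})$. From the first sum and our assumption, $\sum|\re\nu_j|\le4nc_0w+O(n^{-7/2})$. Using Eq.~\eqref{rough} and $nw^2=1$, we find
\[
\sum_j|\nu_j|^2=2\sum_j(\re\nu_j)^2-\re\sum_j\nu_j^2\le Cc_0+o(1).
\]
One eigenvalue is zero, because $A$ is singular. Put $\delta=1/576$. By the Cauchy--Schwarz inequality we can fix $c_0$ so that, for large $n$, the other $2n-1$ eigenvalues have mean modulus at most $\delta w$. The arithmetic--geometric mean inequality then gives
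\begin{equation}
|\det(\nu-B)|\le|\nu|(2\delta w)^{2n-1}\qquad\text{for }|\nu|\le\delta w.
\label{small}
\end{equation}

\emph{Step 3: extraction of a quadratic form.} We use a Schur complement, as in the treatment of perturbed Jordan blocks in Ref.~\cite{SZ}. Let $|\nu|\le\delta w$ and $\tilde D=D(I-D)^{-1}$. For large $n$ we have $D\le\tilde D\le2D$ and $\det(I-D)\ge1/2$. Moreover,
\[
\nu-B=(\nu-A+\nu\tilde D)(I-D).
\]
Consider the symmetric bilinear form $H(g,g')=\E[g\,(\nu-A+\nu\tilde D)g']$. Since $\bar e_k=e_{2n+1-k}$, its matrix in the basis $(e_k)$ is that of $\nu-A+\nu\tilde D$ with the rows reversed. Let $H'$ be its submatrix for $e_2,\dots,e_{2n}$. We claim that
\begin{equation}
\|H'^{-1}\|\le Cn,\qquad|\det H'|\ge w^{2n-1}/2.
\label{minor}
\end{equation}

If $\nu\tilde D$ is omitted, then up to sign and row order $H'$ is the matrix $U$ obtained from $A-\nu$ by deleting the last row and the first column. Write $U=U_0+U_1$. Here $U_0$ has diagonal entries $a_k=\langle Ae_{k+1},e_k\rangle\in\{w,w+b\}$ and subdiagonal entries $-\nu$. The only nonzero entries of $U_1$ are 1 at position $(1,2n-1)$ and $b$ at position $(7,2n-7)$.

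The inverse of $U_0$ is lower triangular, with $|(U_0^{-1})_{kl}|\le\delta^{k-l}/w$. Consequently $Y=U_0^{-1}U_1$ has rank at most two and norm at most $C/w$, while $\|Y^2\|\le Cn\delta^{2n-14}$. Hence $\det(I+Y)=1+o(1)$, and $U^{-1}=(I-Y^2)^{-1}(I-Y)U_0^{-1}$ has norm at most $Cn$. The omitted term has norm $O(n^{-4})$. Restoring it changes the determinant and the bound on the inverse by factors $1+O(n^{-2})$, which proves Eq.~\eqref{minor}.

Now put
\[
g=\sum_{j=1}^ng_jf_j,\qquad g_j=\frac{\nu^{j-1}}{a_1\cdots a_{j-1}},\qquad|g_j|\le\delta^{j-1}.
\]
Then $(\nu-A)g=\nu g_nf_n$. Replacing $e_1$ by $g$ in the basis does not change $\det H$. The new corner entry is $\nu\,\E[g\tilde Dg]$, because $\E gf_n=0$. The rest of the first column is a vector $y$ with $\|y\|\le|\nu|(\delta^{n-1}+\|\tilde Dg\|)$, and
\[
\det H=\det H'\,\big(\nu\,\E[g\tilde Dg]-y^{\mathsf T}H'^{-1}y\big).
\]
We insert Eqs.~\eqref{rough}--\eqref{minor} and $\|\tilde Dg\|^2\le\|\tilde D\|\langle\tilde Dg,g\rangle$, and divide by $|\nu|$. For large $n$ this gives
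\begin{equation}
|\E[g\tilde Dg]|\le C(2\delta)^{2n}+\tfrac13\langle\tilde Dg,g\rangle.
\label{form}
\end{equation}
By continuity the inequality also holds at $\nu=0$.

\emph{Step 4: the partition resolves every coordinate.} For real $\nu$ we have $\sqrt2\,g=\alpha+i\beta$, with the real functions $\alpha=\sum g_jv_j$ and $\beta=\sum g_ju_j$. Then
\[
2\re\E[g\tilde Dg]=\langle\tilde D\alpha,\alpha\rangle-\langle\tilde D\beta,\beta\rangle,\qquad
2\langle\tilde Dg,g\rangle=\langle\tilde D\alpha,\alpha\rangle+\langle\tilde D\beta,\beta\rangle,
\]
so Eq.~\eqref{form} implies
\begin{equation}
|\beta|_P\le2|\alpha|_P+C(2\delta)^n\qquad\text{for }-\delta w\le\nu\le\delta w.
\label{ab}
\end{equation}
At $\nu=0$ we have $\alpha=1$ and $\beta=u_1$, whence $\sqrt d\le C(2\delta)^n$. Equation~\eqref{lip} then gives $|\alpha|_P\le C(2\delta)^n$ on the whole interval. Returning to Eq.~\eqref{ab}, we get $|\beta|_P\le C(2\delta)^n$ there as well.

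The vector $(I-\Pi)\beta$ is a polynomial of degree less than $n$ in $t=\nu/(\delta w)$. By Bernstein's growth inequality, its maximum norm on $|t|=1$ is at most $(1+\sqrt2)^n$ times its maximum on $[-1,1]$. Its coefficients therefore have norm at most $C(6\delta)^n$. Among $a_1,\dots,a_{n-1}$ only the first six differ from $w$, and these are at most 1. So the coefficient of $t^{j-1}$ has norm at least $\delta^{j-1}w^6|u_j|_P$. For $j\le n/2$ we obtain
\[
|u_j|_P\le Cn^3(6\sqrt\delta)^n=Cn^34^{-n}.
\]
Since $\sigma|x_j|_P\le|u_j|_P+|\tilde u_j|_P$ and $|\ell|_P\le\sqrt d$, every coordinate of $x$ has seminorm $|\cdot|_P$ at most $Cn^74^{-n}$.

The mean squared distance from a region to the centroid of its class is thus at most $Cn^{15}16^{-n}$. Each class contains at most one region at distance less than $2^{-n-1}$ from its centroid. Hence
\[
(1-|P|/N)\,4^{-n-1}\le Cn^{15}16^{-n},
\]
and $|P|>N/2$ for large $n$.
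\end{proof}

\subsection{Critical couplings}
\label{sec:Kc}

To pass from a kernel to delays, fix a network and $\mu>0$. Let $s^0$ be the largest real part of an eigenvalue of $A_{i\mu}$, or zero if that is negative. Put $K=\kappa\gamma$ and let $\gamma\to0$. The determinant in Eq.~\eqref{char} tends to $\det(\nu-A_{i\mu})$, uniformly for bounded $\nu$ and $\kappa$. The roots with $\re\lambda\ge0$ are those with $\re\nu\ge2/\kappa$, and they satisfy $|\nu|\le1$. Hurwitz's theorem therefore gives
\begin{equation}
\frac{2\Lambda}K\to\max\Big(0,\,s^0-\frac2\kappa\Big),\qquad\frac{K_c}\gamma\to\frac2{s^0}\in(0,\infty].
\label{weak}
\end{equation}
If $2/\kappa>s^0$, there is no root with $\re\lambda\ge0$ once $\gamma$ is small.

Take the three delays $\tau_j=2\pi j/(3\mu)$, $j=1,2,3$. With $A$ from Eq.~\eqref{A}, give them the probabilities
\[
h_{xy}(\{\tau_j\})=\tfrac13\left[1+C_0^{-1}\re\big(A(x,y)e^{i\mu\tau_j}\big)\right].
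\]
These are nonnegative, symmetric in $x,y$ and sum to one. They give $A_{i\mu}=A/(2C_0)$. The full network thus has $s^0=0$. By Lemma~\ref{lem:rigid}, every reduction with $|P|\le N/2$ has $s^0\ge s_*:=c_0w/(2C_0)$.

Given $M$, choose the smallest even $n$ for which the lemma applies and $N\ge2M$. Then $n\le C\sqrt{\log M}$, so $s_*\ge c(\log M)^{-1/4}$. Take $\kappa=4/s_*$. There are finitely many partitions, so for small enough $\gamma$ the full network is stable and all these reductions have $\Lambda_P\ge Ks_*/5$. The statements about $K_c$ and $K_c^P$ follow from Eq.~\eqref{weak}. This proves part (b). \qed

\subsection{Bimodal delays}
\label{sec:two}

The architectures of Ref.~\cite{P} use two delay values. For this class we adapt a discrete form of the complex symmetry of the Volterra operator \cite{GP}.

Let $m$ be large and even, and index $\mathbb R^m$ by $a\in\{\pm\frac12,\dots,\pm\frac{m-1}2\}$. Let $J$ be the matrix of ones and $F$ the reflection $a\mapsto-a$. Put $Z_{aa'}=\operatorname{sgn}(a-a')$ and $W=ZF$, so that $W_{aa'}=\operatorname{sgn}(a+a')$ is real and symmetric. Since $FZ=-ZF$, the unitary matrix $U=(I+iF)/\sqrt2$ satisfies
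\[
J+iW=U(J-Z)U^*.
\]
The matrix $J-Z$ is triangular with unit diagonal, so all eigenvalues of $J+iW$ equal 1.

The singular values of $W$ are those of the skew-circulant matrix $Z$, namely $|\cot[(2j-1)\pi/2m]|$ for $1\le j\le m$. At least $m/3-O(1)$ of them lie in $[1/2,2]$. In the span of the corresponding eigenvectors of $W$, choose real orthonormal vectors $b_1,\dots,b_k$, with $k=\lceil m/4\rceil$, that are orthogonal to the vector of ones $\mathbf 1$. Let $Q$ be the projection onto their span, and let $\mathbf e_a$ be the standard basis vectors. For the regions $x=(a,x_1,\dots,x_k)$, with $x_j=\pm1$, define
\[
\phi(x)=(I-Q)\mathbf e_a+m^{-1/2}\sum_jx_jb_j,\qquad S(x,y)=\phi(x)^{\mathsf T}W\phi(y).
\]
The vector $\phi(x)-\mathbf e_a$ lies in the range of $Q$ and has length at most 2, so $|S(x,y)|\le1+4+4+8=17$. Also $\E\phi\phi^{\mathsf T}=I/m$, $\phi(x)^{\mathsf T}\mathbf 1=1$ and $\E\phi=\mathbf 1/m$. The isometry $v\mapsto\sqrt m\,\phi^{\mathsf T}v$ therefore carries $(J+iW)/m$ to the kernel $1+iS$, and $b_j$ to $x_j$. It follows that all nonzero eigenvalues of $1+iS$ equal $1/m$, that $\|S\|_2^2=1-1/m$, and that $S$ has mean zero.

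The reduced kernel is $1+i\Pi S\Pi$, and its Hermitian part is the projection onto the constants. Its eigenvalues $\nu_j$ thus have nonnegative real parts with sum 1. The largest real part $\eta$ satisfies
\[
\eta\ge\sum_j(\re\nu_j)^2\ge\re\sum_j\nu_j^2=1-\|\Pi S\Pi\|_2^2\ge\frac1m+\|(I-\Pi)S\|_2^2\ge\frac1m+\frac1{4m^2}\sum_{j=1}^k\|x_j-\Pi x_j\|^2.
\]
The last step holds because $S^2$ is at least $(2m)^{-2}$ times the projection onto the span of the $x_j$.

We bound the sum by the standard argument for Chang's inequality (see Ref.~\cite{IMR}). Suppose that a class has mass $q$ and that $(x_1,\dots,x_k)$ has mean $u$ on it. Jensen's inequality gives $qe^{|u|^2}\le\E e^{\sum u_jx_j}\le e^{|u|^2/2}$, so $|u|^2\le2\log(1/q)$. Averaging over the classes gives $\sum_j\|\Pi x_j\|^2\le2\log|P|$. Hence
\[
\eta\ge\frac1m+\frac{k-2\log|P|}{4m^2}\ge\frac1m+\frac1{32m}\qquad\text{whenever }\log|P|\le m/16.
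\]

Finally, choose two delays with $e^{-i\mu\tau_{1,2}}=(1\pm17i)/\sqrt{290}$ and give them the probabilities $[1\pm S(x,y)/17]/2$. They occur in equal proportions, and $A_{i\mu}=(1+iS)/\sqrt{290}$. Take $m$ large and even with $16\log M\le m\le C\log M$, and take $\kappa>2m\sqrt{290}$. For small $\gamma$, Eq.~\eqref{weak} gives $\Lambda_P-\Lambda\ge cK/m$ for all $|P|\le M$. This proves part (c). \qed

\section{Summary}

Averaging over $\exp O(\varepsilon^{-4})$ suitably chosen populations reproduces the growth rate at incoherence to within $\varepsilon K$, for any arrangement of delays. The exponent is optimal already for symmetric links with three delay values. In the example it arises because about $\varepsilon^{-2}$ spatial patterns must each be resolved to about $\varepsilon^{-2}$ digits. Without delays, and with symmetric weights, it suffices to resolve one pattern coarsely.

These are worst-case results on linear stability, for reductions obtained by averaging over a partition. The partition in part (a) depends on $K$, $\mu$ and $\gamma$ and is built from the response of the full network. The examples are finely tuned and use a coupling that is small depending on $N$, so they do not show that measured connectomes are hard to reduce. They do show that a guarantee with few populations needs further assumptions on the network. For exactly two delay values, the worst-case number of populations lies between $\exp\Omega(\varepsilon^{-1})$ and $\exp O(\varepsilon^{-4})$, and we have not determined its exponent.

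\end{document}
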